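# Minimax Safe CVaR RL in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning (RL) with the Conditional Value at Risk (CVaR) objective at risk tolerance $\tau$ in low-rank MDPs. Zhao et al. (2023) find an $\epsilon$-optimal policy with a number of episodes of order $\tau^{-2}\epsilon^{-2}$, and conjecture that the right dependence is $\tau^{-1}$. We show that this improvement is impossible for a learner that must also be risk-averse during training. Suppose every deployed policy must have CVaR at most $\alpha$ below that of a baseline policy. Then the minimax sample complexity is
$$\tilde\Theta\left(\frac{H^5dA\log|\mathcal F|}{\alpha\,\tau^2(\alpha+\epsilon)^2}+\frac{H^4dA\log|\mathcal F|}{\tau\epsilon^2}\right),$$
where $H$ is the horizon, $d$ the rank, $A$ the number of actions and $\mathcal F$ the model class. The factor $\tau^{-2}$ arises because the set of safe policies can be disconnected. The matching algorithm pays it only until it reaches accuracy $\alpha$, and afterwards learns from near-optimal policies alone.

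## 1 Introduction

CVaR measures the average of the worst $\tau$-fraction of returns. It is used when rare bad episodes are costly, and such episodes are usually costly during training too. Sample complexity bounds for CVaR RL, however, constrain only the final policy.

For low-rank MDPs, the algorithm ELA of Zhao et al. (2023) uses $\tilde O(H^7A^2d^4\log|\mathcal F|/(\tau^2\epsilon^2))$ episodes, each containing uniformly random actions. Its authors suggest a lower bound of order $HAd/(\tau\epsilon^2)$ and ask for a better dependence on $\tau$. Their guarantee might thus be improved by making it faster or by making it safe. We determine how far one can do both.

Any learner can be made safe by *dilution*: follow it with probability $\alpha\tau/H$, and otherwise follow the baseline. This costs a factor $1/\tau$, which one would expect to be avoidable. Under a constraint on the failure probability, for example, one can double the sampling rate of a new policy for as long as failures stay rare.

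For CVaR this gradual increase can be impossible. A new policy may be as good as the baseline while mixtures of the two are much worse. The learner must then identify a good policy while still sampling at the lowest rate. The cause is the non-concavity of the CVaR objective in the initial budget. Zhao et al. note this non-concavity as a computational obstacle, and we show that it also has a statistical price.

**Contributions.** First, we prove that safe learning needs $\Omega(H^3/(\alpha\tau^2(\alpha+\epsilon)^2))$ episodes, even with two candidate kernels. Our construction converts any risk-neutral lower bound into a safe CVaR lower bound, and thereby gives both terms of the rate above (Theorem 4.2).

Second, we give a safe algorithm that matches both terms in all parameters, up to logarithms (Theorem 5.2). For constant $\alpha$, its bound is no larger than that of ELA in any parameter. Unlike ELA, it is not oracle-efficient.

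## 2 Related Work

**Low-rank MDPs.** Agarwal et al. (2020) and Uehara et al. (2022) learn these models by maximum likelihood. Huang and Cheng (2026) determine the risk-neutral minimax rate $\tilde\Theta(H^4dA\log|\mathcal F|/\epsilon^2)$. We use their lower bound as a black box.

**CVaR RL.** In tabular MDPs, Wang et al. (2023) prove a regret lower bound of order $\tau^{-1/2}$ and match it under a density assumption, which Chen (2026) removes. This corresponds to $\tau^{-1}$ in sample complexity. Chen et al. (2024) treat general function approximation with regret proportional to $\tau^{-1}$. Mortensen and Talebi (2026) prove a $\tau^{-2}$ lower bound for recursively applied CVaR, which is a different objective. None of these works constrains the deployed policies.

**Safe exploration.** Wu et al. (2016) introduce conservative bandits, and Du et al. (2021) treat a mean-variance version. Closest to our protocol are Li et al. (2023), who impose a baseline constraint in every episode, and Huang et al. (2023), who cover low-rank MDPs. Both constrain expectations, use mixtures with the baseline, and find that safety costs little. It is well known that CVaR is convex, rather than linear, in the law of the return (see Cassel et al., 2018). To our knowledge, the consequence for safe learning is new.

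**Techniques.** Our first phase adapts reward-free optimistic likelihood methods (Liu et al., 2022, 2023). The second follows the estimation-to-decisions scheme of Foster et al. (2021). Its analysis uses a potential as in Xie et al. (2023), and value ratios similar to the weights of Foster and Krishnamurthy (2021). The new ingredients are Lemmas 5.1 and B.1.

## 3 Preliminaries

**Notations.** We write $x=(s,a)$ and $\Delta=\alpha+\epsilon$. The squared Hellinger distance is $D(p,q)=\sum(\sqrt p-\sqrt q)^2\le2$. On an uncountable state space, sums are integrals against a dominating measure. Tildes hide polylogarithmic factors in $H,d,A,1/\tau,1/\alpha,1/\epsilon,1/\delta$ and $\log|\mathcal F|$.

### 3.1 Low-rank Episodic MDP

Episodes start at a fixed state $s_1$ and last $H$ steps. Given $x_h$, the reward $r_h\in[0,1]$ has a known law and is independent of $s_{h+1}\sim P_h^*(\cdot|x_h)$. The return is $R=\sum_hr_h$.

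A kernel has *rank $d$* if $P(s'|x)=\langle\phi(x),\psi(s')\rangle$, where $\|\phi(x)\|\le1$ and $\|\sum_{s'}\psi(s')g(s')\|\le\sqrt d$ for every $g$ with values in $[0,1]$. The learner knows a finite class $\mathcal F$ of rank-$d$ kernels that contains every $P_h^*$.

A *model* is any sequence $P=(P_1,\dots,P_H)$ of kernels, not necessarily of low rank. Policies may be randomized and history-dependent. We write $\mathbb P^{\pi,P}$ for the law of the trajectory, and set
$$\mathcal D^\pi(P,P')=\mathbb E^{\pi,P}\sum_hD\big(P_h(\cdot|x_h),P'_h(\cdot|x_h)\big).$$

### 3.2 Risk-Sensitive RL and Safe Learning

Define
$$\mathsf{CVaR}^P(\pi)=\max_{c\in[0,H]}\{c-\tau^{-1}\mathbb E^{\pi,P}(c-R)^+\},\qquad \mathsf{OPT}(P)=\max_\pi\mathsf{CVaR}^P(\pi).$$
We omit the superscript when $P=P^*$. As in Bäuerle and Ott (2011), we track a budget $c_{h+1}=c_h-r_h$. For $c\le H$, put $V^P_{H+1}(s,c)=c^+/H$ and
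$$Q_h^P(s,c,a)=\mathbb E_{r,\,s'\sim P_h(\cdot|s,a)}V_{h+1}^P(s',c-r),\qquad V_h^P=\min_aQ_h^P.$$
By induction, these functions lie in $[0,1]$, vanish for $c\le0$, and are nondecreasing and $1/H$-Lipschitz in $c$. Dynamic programming gives
$$\mathsf{OPT}(P)=\max_{c\in[0,H]}\{c-(H/\tau)V_1^P(s_1,c)\}.\tag{1}$$
Let $\pi^P$ be the greedy policy started from a maximizing budget. It is optimal for $P$.

**Goal metric.** A *problem* consists of the spaces, the rewards, the class $\mathcal F$ and a baseline policy $\pi^0$. Call $\pi$ *safe* if $\mathsf{CVaR}(\pi)\ge\mathsf{CVaR}(\pi^0)-\alpha$. Before each episode the learner announces a policy, possibly chosen at random, and then executes it.

**Definition 3.1.** A learner is *safe* if, for every $P^*\in\mathcal F^H$, the following holds with probability at least $1-\delta$: all announced policies are safe, and the output $\hat\pi$ satisfies $\mathsf{CVaR}(\hat\pi)\ge\mathsf{OPT}(P^*)-\epsilon$.

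## 4 Lower Bound

### 4.1 Construction

Take any *inner* problem with horizon $L$, at least two actions, and a class $\Theta$ of rank-$d_0$ kernels. For $v\in[0,L]$ we build a problem $\mathcal G_v$ with horizon $H=2L+1$. The first action chooses between two options.

- **Stay** (action 1, the baseline). The return is $0$ with probability $\tau(1-v/(2L))$, and $2L$ otherwise.
- **Enter** (any other action). With probability $\tau$, the agent plays one inner episode and receives its return. Otherwise the return is $L$.

To implement this, add a start state with reward zero and three absorbing states paying $0$, $1/2$ and $1$ per step. After the inner episode ends, inner states pay nothing and move by a fixed, known member of $\Theta$. Give a new feature coordinate to each option and each absorbing state. The resulting class has rank $d_0+5$ and size $|\Theta|$.

A policy in $\mathcal G_v$ has an entry probability $\lambda$ and induces an inner policy. Let $J$ be the expected inner return of that policy, and $J^*$ the largest possible value of $J$.

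**Lemma 4.1.** *In $\mathcal G_v$,*
$$\mathsf{CVaR}(\pi)=\max\Big\{(1-\lambda)\frac v2+\lambda J,\ \ (1-\lambda)v+\lambda\Big(J+L-\frac L\tau\Big)\Big\}.\tag{2}$$
*If $\tau\le1/4$ and $v\ge2\alpha$, then every safe policy has $\lambda\le2\alpha\tau/L$ or $J\ge v-\alpha$.*

The two expressions come from the budgets $L$ and $2L$. Until the learner holds a good inner policy, it sees an inner episode with probability at most $2\alpha\tau^2/L$.

### 4.2 Main Results

**Theorem 4.2.** *Let $\tau\le1/4$, $\alpha,\epsilon\le1/12$ and $\delta\le1/32$.*

*(a) For every odd $H\ge7$ there is a problem with $d=7$ and $A=|\mathcal F|=2$ on which every safe learner needs $\Omega(H^3/(\alpha\tau^2\Delta^2))$ episodes.*

*(b) Let $d\ge10$ and $A\ge2$. Let $H$ be odd and sufficiently large, with a threshold independent of $\tau$. For each of the bounds*
$$\tilde\Omega\left(\frac{H^5dA\log|\mathcal F|}{\alpha\tau^2\Delta^2}\right)\qquad\text{and}\qquad\tilde\Omega\left(\frac{H^4dA\log|\mathcal F|}{\tau\epsilon^2}\right)$$
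*there is a problem on which every safe learner needs that many episodes. The second bound holds even without the constraint on announced policies.*

For $\epsilon\ge\alpha$, the first bound has the same dependence $\tau^{-2}\epsilon^{-2}$ as the guarantee for ELA.

The shape of the baseline's return is essential. Replace its lottery in $\mathcal G_v$ by the sure return $v$, which has the same CVaR and a smaller mean. The budget $c=v$ then gives $\mathsf{CVaR}(\pi)\ge v-\lambda L$, so entering with probability $\alpha/H$ is always safe. On these modified problems, the algorithm below can be run with dilution $\alpha/H$, and it then has only a $\tau^{-1}$ dependence.

## 5 Algorithm

Let $\alpha,\epsilon\in(0,1]$, and set
$$\lambda_0=\frac{\alpha\tau}H,\qquad\gamma=\frac{\max(\alpha,\epsilon)}{6H},\qquad\iota=\log\frac{8H|\mathcal F|}\delta.$$

### 5.1 Diluted Exploration

The *dilution* of $\pi$ follows $\pi$ for the whole episode with probability $\lambda_0$, and follows $\pi^0$ otherwise. It is safe, because the expected shortfall at the baseline's maximizing budget grows by at most $\lambda_0H=\alpha\tau$.

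The first phase uses diluted policies to shrink a set $\mathcal M=\prod_h\mathcal F_h$, with $\mathcal F_h\subseteq\mathcal F$. It aims to bring the diameter
$$W(\mathcal M)=\sup_\pi\max_{P,P'\in\mathcal M}D(\mathbb P^{\pi,P},\mathbb P^{\pi,P'})$$
down to $\tau\gamma^2$. Write $\overline{\mathcal M}=\prod_h\operatorname{conv}\mathcal F_h$. If $\epsilon<\alpha$, then $\pi^P$ is safe for every $P\in\overline{\mathcal M}$ at the end of this phase.

### 5.2 Refinement with Near-Optimal Policies

Uniform actions remain unsafe, so the second phase deploys only the policies $\pi^P$. The next lemma shows that these are enough to test whether a reference model underestimates the optimum.

**Lemma 5.1 (Test list).** *Let $\varepsilon\in(0,1]$. There is an integer $n=\tilde O(H^3dA/(\tau\varepsilon^2))$ with the following property. If $W(\mathcal M)\le\tau$ and $\bar P\in\overline{\mathcal M}$, then there are at most $n$ policies $\pi_i\in\{\pi^M:M\in\mathcal M\}$, with repetitions allowed, such that every $M\in\mathcal M$ satisfies*
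$$\sum_i\mathcal D^{\pi_i}(M,\bar P)\le1\quad\Longrightarrow\quad\mathsf{OPT}(M)\le\mathsf{OPT}(\bar P)+\varepsilon.$$

We take $\varepsilon=\epsilon/4$, and enlarge $n$ if necessary so that $n\ge63H^2/(\tau\varepsilon^2)$.

**Algorithm 1.** Initialize $\mathcal F_h=\mathcal F$ for all $h$.

1. For rounds $k=1,\dots,K_1$:
   - Choose $\pi_k$ and $P^k,P'^k\in\mathcal M$ attaining at least half of $W(\mathcal M)$.
   - For each $h$, replace the step-$h$ action of $\pi_k$ by a uniform one. Execute the dilution of this policy once, and add the step-$h$ transition to dataset $h$.
   - Delete from $\mathcal F_h$ every kernel whose log-likelihood on dataset $h$ is more than $\iota$ below the best in $\mathcal F_h$.
2. If $W(\mathcal M)>\tau\gamma^2$, return $\pi^0$. Otherwise, if $\epsilon\ge\alpha$, return $\pi^P$ for any $P\in\mathcal M$.
3. For rounds $k=1,\dots,K_2=\lceil12nH\iota\rceil$:
   - Let $\bar P_h^k$ be the average of $\mathcal F_h$, weighted by the likelihood of the step-$h$ transitions observed so far in Step 3.
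   - Pad the test list of $\bar P^k$ to length $2n$ with copies of $\pi^{\bar P^k}$. Announce and execute a uniformly random entry.
4. Draw $\lceil\log_2(8/\delta)\rceil$ rounds $k$ of Step 3 independently and uniformly. Execute each corresponding $\pi^{\bar P^k}$ for $\tilde O(H^2/(\tau\epsilon^2))$ episodes. Return the one with the largest empirical CVaR.

### 5.3 Main Results

**Theorem 5.2.** *With a suitable $K_1=\tilde O(H^4dA\iota/(\alpha\tau^2\Delta^2))$, Algorithm 1 is a safe learner for every problem. Its number of episodes is*
$$\tilde O\left(\frac{H^5dA\log(|\mathcal F|/\delta)}{\alpha\tau^2(\alpha+\epsilon)^2}+\frac{H^4dA\log(|\mathcal F|/\delta)}{\tau\epsilon^2}\right).$$

Both terms match Theorem 4.2(b). The algorithm does not need to know the baseline's CVaR. The price of safety dominates when $\epsilon\gtrsim\sqrt{\tau\alpha^3/H}$, and below that accuracy the unconstrained rate is recovered.

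## 6 Concluding Remarks

The $\tau^{-2}$ guarantee of Zhao et al. (2023) can be made safe without worsening its dependence on $\tau$, but it cannot be made safe and also improved in $\tau$. Two questions remain open here. One is whether an oracle-efficient algorithm attains our rate. The other is how the rate depends, in general, on the baseline's return distribution.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

Let $f(c)=c-\tau^{-1}\mathbb E(c-R)^+$. Since $\Pr(R<L)\le\tau$, the function $f$ is nondecreasing on $[0,L]$. It is affine on $[L,2L]$ and nonincreasing afterwards. Its maximum is therefore $\max\{f(L),f(2L)\}$. With $p=1-v/(2L)$,
$$f(L)=L-(1-\lambda)pL-\lambda(L-J),$$
$$f(2L)=2L-2(1-\lambda)pL-\lambda(L/\tau+L-J).$$
These are the two expressions in (2). In particular, the baseline has CVaR $v$.

For $\tau\le1/4$ we have $J+L\le L/(2\tau)$, so
$$f(2L)\le v-\lambda L/(2\tau).\tag{3}$$
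A safe policy with $\lambda>2\alpha\tau/L$ must then have $(1-\lambda)v/2+\lambda J\ge v-\alpha$. Since $v/2\le v-\alpha$, this forces $J\ge v-\alpha$. ∎

### A.2 Proof of Theorem 4.2

**Extracting an inner policy.** Let $v\ge2\alpha$, and suppose $\mathcal G_v$ has a safe learner using $K$ episodes. Simulate it, spending a real inner episode only when the trajectory reaches the inner MDP. Stop as soon as it announces a policy with $\lambda>2\alpha\tau/L$, and return the induced inner policy. If this never happens, return the inner policy of its output.

The expected number of inner episodes is at most $2\alpha\tau^2K/L$. Abort, returning an arbitrary policy, before this number exceeds
$$m=16\alpha\tau^2K/L.$$
By Markov's inequality, we abort with probability at most $1/8$.

Suppose that $J^*\ge v+2\epsilon$, that the learner succeeds, and that we do not abort. If we stop early, Lemma 4.1 gives $J\ge v-\alpha$. Otherwise the output has CVaR at least $J^*-\epsilon>v$, and (2) and (3) give $J>v$. Hence:

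(E) *If $J^*\ge v+2\epsilon$, then at most $m$ inner episodes yield a policy with $J\ge v-\alpha$, with probability at least $3/4$.*

**Part (a).** Here $L\ge3$. Put $\eta=3\Delta/(L-1)\le1/4$. The inner start state pays nothing and has two actions. Each leads to one of two absorbing states, which pay $1$ and $0$ per step. One action reaches the paying state with probability $1/2+\eta$, and the other with probability $1/2-\eta$. The two kernels in $\Theta$ differ in which action is better, and they have rank 2.

Both kernels have the same $J^*$. Set $v=J^*-2\epsilon\in[2\alpha,L]$. A policy with $J\ge v-\alpha>J^*-3\Delta$ plays the better action with probability greater than $1/2$. So (E) identifies the kernel with probability at least $3/4$, and the two transcripts have total variation distance at least $1/2$.

Each inner episode contributes at most $16\eta^2$ to their Kullback–Leibler divergence. Pinsker's inequality gives $m\ge1/(32\eta^2)$, which is the claim.

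**Part (b).** Let $N(\xi)$ be the least number of episodes with which some algorithm finds a $\xi$-optimal policy for the expected return, with probability $15/16$, on every model in $\Theta^L$. We use the following result.

> **Huang and Cheng (2026, Theorem 10).** Let $d_0\ge5$, $A\ge2$ and $0<\xi\le1$. For sufficiently large $L$ there is a finite class $\Theta$ of kernels of rank at most $d_0$, with known rewards in $[0,1]$, such that
> $$N(\xi)=\Omega\left(\frac{L^4d_0A\log|\Theta|}{(1+\log d_0)^2\xi^2}\right).$$

Suppose every $\mathcal G_v$ has a safe learner using $K$ episodes. We solve the inner problem by bisection, starting from $[v_-,v_+]=[2\alpha,L]$. We maintain the bound $J^*\le v_++2\Delta$ and a policy with $J\ge v_--3\Delta$. Initially any policy will do.

At the midpoint $v$, run the extraction $r$ times, and estimate the value of each returned policy to within $\Delta$.

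- If some estimate is at least $v-2\Delta$, keep that policy and set $v_-=v$.
- Otherwise set $v_+=v$. By (E), this breaks the bound on $J^*$ with probability at most $4^{-r}$, apart from estimation failures.

After $T=\lceil\log_2(L/\Delta)\rceil$ steps, the kept policy is $6\Delta$-optimal. Take $r=O(\log T)$, and use $O(L^2\log T/\Delta^2)$ episodes per estimate. Hoeffding's inequality makes the total failure probability at most $1/16$. Therefore
$$N(6\Delta)\le O\big(\log^2(L/\Delta)\big)\left(\frac{\alpha\tau^2K}L+\frac{L^2}{\Delta^2}\right).$$
Apply the cited theorem with $\xi=6\Delta\le1$ and $d_0=d-5$. For large $L$ the term $L^2/\Delta^2$ is negligible. So some $\mathcal G_v$ satisfies the first bound.

For the second bound, take $v=0$. By (2) and (3), $\mathsf{CVaR}(\pi)=\lambda J$, so an $\epsilon$-optimal output has $J\ge J^*-\epsilon$. Simulating any learner uses at most $\tau K$ inner episodes in expectation. Aborting before this number exceeds $32\tau K$ shows that $N(\epsilon)\le32\tau K$. Now apply the cited theorem with $\xi=\epsilon$. ∎

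## B Proofs for Section 5

We first prove Theorem 5.2 from Lemma 5.1. We then prove a covering lemma, and use it to prove Lemma 5.1. Standard tools are collected in Appendix C.

### B.1 Proof of Theorem 5.2

**Step 1.** All policies in this step are dilutions, hence safe. Apply Ville's inequality to each likelihood ratio, and Lemma C.3 to each kernel. With probability at least $1-\delta/4$, no $P_h^*$ is ever deleted, and every $P\in\mathcal F_h$ present in round $k$ satisfies
$$\frac{\lambda_0}A\sum_{i<k}\mathbb E^{\pi_i,P^*}\max_aD\big(P_h^*(\cdot|s_h,a),P(\cdot|s_h,a)\big)\le3\iota.$$

Fix $h$, and put $u_k(s)=\frac12\max_aD(P_h^*(\cdot|s,a),P_h^k(\cdot|s,a))\in[0,1]$. For $h\ge2$ we have $\mathbb E^{\pi_i,P^*}u_k(s_h)=\langle z_i,\theta_k\rangle$, where
$$z_i=\mathbb E^{\pi_i,P^*}\phi_{h-1}^*(x_{h-1}),\qquad\theta_k=\sum_s\psi_{h-1}^*(s)u_k(s).$$
For $h=1$, take $z_i=1$ and $\theta_k=u_k(s_1)$. Lemma C.4 with $B=2A\iota/\lambda_0$, summed over $h$, gives
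$$\sum_k\mathcal D^{\pi_k}(P^*,P^k)=O\big(HdB\log^2(2dK_1)\big).$$
The same bound holds for $P'^k$.

By the triangle inequality for $\sqrt D$ and Lemma C.1(b), the diameter in round $k$ is at most $28[\mathcal D^{\pi_k}(P^*,P^k)+\mathcal D^{\pi_k}(P^*,P'^k)]$. The diameter never increases. It therefore ends below $\tau\gamma^2$ for a suitable $K_1=\tilde O(HdB/(\tau\gamma^2))$, which has the stated order. We condition on this event.

**Step 2.** The trajectory law is linear in each $P_h$. So for $P\in\overline{\mathcal M}$ it is a mixture of trajectory laws of models in $\mathcal M$. By convexity, $D(\mathbb P^{\pi,P},\mathbb P^{\pi,M})\le\tau\gamma^2$ for all $\pi$ and all $M\in\mathcal M$. Applying Lemma C.2 to $\pi^P$ and to $\pi^{P^*}$ gives
$$\mathsf{CVaR}(\pi^P)\ge\mathsf{OPT}(P^*)-6H\gamma=\mathsf{OPT}(P^*)-\max(\alpha,\epsilon).$$
This proves the theorem when $\epsilon\ge\alpha$. When $\epsilon<\alpha$, it shows that every policy in Steps 3 and 4 is safe.

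**Step 3.** For each $h$, the product of the predicted probabilities $\bar P_h^k(s_{h+1}|x_h)$ over the rounds telescopes to the average likelihood over $\mathcal F_h$. This average is at least $1/|\mathcal F|$ times the likelihood of $P_h^*$.

Let $e_k$ be the average of $\mathcal D^\pi(P^*,\bar P^k)$ over the padded list. Lemma C.3 gives $\sum_ke_k\le3H\iota$ with probability at least $1-\delta/8$. So at least half of the rounds have $e_k\le1/(2n)$.

In such a round, Lemma 5.1 gives $\mathsf{OPT}(P^*)\le\mathsf{OPT}(\bar P^k)+\varepsilon$. The list also contains at least $n$ copies of $\pi^{\bar P^k}$. The trajectory laws of this policy under $P^*$ and $\bar P^k$ are therefore at distance $D\le7/n\le\tau(\varepsilon/(3H))^2$. By Lemma C.2,
$$\mathsf{CVaR}(\pi^{\bar P^k})\ge\mathsf{OPT}(\bar P^k)-\varepsilon\ge\mathsf{OPT}(P^*)-\epsilon/2.$$

**Step 4.** With probability at least $1-\delta/8$, one of these rounds is drawn. By Lemma C.2, with probability at least $1-\delta/8$ every empirical CVaR is within $\epsilon/4$ of the true one. The output is then $\epsilon$-optimal.

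The failure probabilities sum to less than $\delta$. The number of episodes is $HK_1+K_2+\tilde O(H^2/(\tau\epsilon^2))$. ∎

### B.2 Covering the Tail

The next lemma shows that one distribution dominates the shortfall-weighted transitions at all budgets simultaneously. Because the value is monotone in the budget, we do not pay for the number of budgets.

**Lemma B.1.** *Let $P$ be a rank-$d$ kernel. Let $V(s,c)\in[0,1]$ be nondecreasing and $1/H$-Lipschitz in $c\le H$, and zero for $c\le0$. Put $q(x,c)=\sum_sP(s|x)V(s,c)$. There are a probability distribution $\nu$ and a number $C=O(d\log^2(2d/\tau))$ such that*
$$P(s|x)V(s,c)\le C\,(q(x,c)+\tau)\,\nu(s)\qquad\text{for all }s,x,c.$$

*Proof.* Fix a grid of $[0,H]$ that contains both endpoints and has mesh at most $\tau H$. Put $\eta=\tau/(2d^{3/2})$. Applying the normalization to the positive and negative parts of each coordinate of $\psi$ gives $\eta\sum_s\|\psi(s)\|\le\tau$.

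Fix $\kappa\in\{\tau,2\tau,4\tau,\dots\}$ with $\kappa\le4$. Start with $\Lambda=\eta^2I$ and scan the grid downwards. At the grid point $c$, as long as some $x$ has $q(x,c)\le\kappa$ and $\|\phi(x)\|_{\Lambda^{-1}}>1$, record $(x,c)$ and add $\phi(x)\phi(x)^\top$ to $\Lambda$. By Lemma C.4(a) there are $O(d\log(2d/\tau))$ records $(x_i,c_i)$ in total.

Suppose $c$ is a grid point and $q(x,c)\le\kappa$. Take $\Lambda$ just after $c$ has been processed. Then
$$\phi(x)=\sum_{i:\,c_i\ge c}\big(\phi(x_i)^\top\Lambda^{-1}\phi(x)\big)\phi(x_i)+\eta^2\Lambda^{-1}\phi(x).$$
The coefficients have absolute value at most 1, and the last vector has norm at most $\eta$. By monotonicity of $V$,
$$P(s|x)V(s,c)\le\sum_iP(s|x_i)V(s,c_i)+\eta\|\psi(s)\|=:\kappa\,\nu_\kappa(s),$$
where the sum is over all records. Each record has $q(x_i,c_i)\le\kappa$, so $\nu_\kappa$ has mass $O(d\log(2d/\tau))$.

For general $(x,c)$ with $c>0$, round $c$ up to the grid. This raises $q$ by at most $\tau$. Use the smallest $\kappa\ge q(x,c)+\tau$, which is at most $2(q(x,c)+\tau)$. The claim follows with $\nu$ proportional to $\sum_\kappa\nu_\kappa$. ∎

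### B.3 Proof of Lemma 5.1

Start with the empty list. As long as some $M\in\mathcal M$ violates the implication, append $\pi^M$. Suppose this has produced models $M_1,\dots,M_n$, with policies $\pi_j$ and initial budgets $c^j$. It suffices to bound $n$.

Write $\bar V,\bar Q$ for the value functions of $\bar P$, and $V^j,Q^j$ for those of $M_j$. Put $D_{j,h}(x)=D(M_{j,h}(\cdot|x),\bar P_h(\cdot|x))$. By construction and Lemma C.1(b),
$$\sum_{i<j}\mathcal D^{\pi_i}(M_j,\bar P)\le1,\qquad\sum_{i<j}D(\mathbb P^{\pi_i,M_j},\mathbb P^{\pi_i,\bar P})\le7.\tag{4}$$
We also have
$$\bar V_1(s_1,c^j)-V_1^j(s_1,c^j)>\frac{\tau\varepsilon}H,\qquad\bar V_1(s_1,c^j)\le4\tau.\tag{5}$$
The first inequality follows from (1). For the second, $\mathsf{OPT}(M_j)\ge0$ gives $V_1^j(s_1,c^j)\le\tau$. The laws of $\pi_j$ under $M_j$ and $\bar P$ are at distance $D\le\tau$, by convexity as in Step 2. Lemma C.1(a) then bounds the normalized shortfall of $\pi_j$ under $\bar P$ by $4\tau$.

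**A weighted simulation bound.** Fix $j$ and consider a trajectory of $\pi_j$. Abbreviate $\bar V_h=\bar V_h(s_h,c_h)$, $\bar Q_h=\bar Q_h(s_h,c_h,a_h)$ and $D_h=D_{j,h}(x_h)$. Put $\rho_h=\bar V_h/\bar Q_h\le1$, with $0/0=1$. Define weights by
$$w_1^-=1,\qquad w_h=w_h^-\rho_h,\qquad w_{h+1}^-=w_h(1-D_h/2).$$
Then $w_hD_h/2\le w_h^--w_{h+1}^-$, which telescopes. Also $w_h\bar Q_h=w_h^-\bar V_h$, and the Bellman equation makes this a supermartingale under $\bar P$. Therefore
$$\sum_hw_hD_h\le2\ \text{ on every trajectory},\qquad\mathbb E^{\pi_j,\bar P}[w_h\bar Q_h]\le4\tau.\tag{6}$$

Let $\Gamma_h=(\bar V_h-V_h^j)^+$ and $g=\min(\bar V_{h+1},V_{h+1}^j)$, so that $\bar V_{h+1}=\Gamma_{h+1}+g$. Let $\bar{\mathbb E}$ and $\mathbb E_j$ denote one-step conditional expectations under $\bar P$ and $M_j$. Both $\bar{\mathbb E}g$ and $\bar{\mathbb E}\Gamma_{h+1}$ are at most $\bar Q_h$. Lemma C.1(a) gives
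$$\begin{aligned}\bar Q_h-Q_h^j&\le\bar{\mathbb E}\Gamma_{h+1}+\bar{\mathbb E}g-\mathbb E_jg\\&\le\bar{\mathbb E}\Gamma_{h+1}+2\sqrt{\bar Q_hD_h}\\&\le(1-D_h/2)\,\bar{\mathbb E}\Gamma_{h+1}+3\sqrt{\bar Q_hD_h}.\end{aligned}$$
Since $\pi_j$ is greedy for $M_j$, we have $\bar V_h-V_h^j=\rho_h\bar Q_h-Q_h^j\le\rho_h(\bar Q_h-Q_h^j)$. Hence
$$w_h^-\Gamma_h\le w_{h+1}^-\bar{\mathbb E}\Gamma_{h+1}+3w_h\sqrt{\bar Q_hD_h}.$$
Take expectations and sum over $h$, using $\Gamma_{H+1}=0$ and (5):
$$\frac{\tau\varepsilon}H<3\sum_h\mathbb E^{\pi_j,\bar P}\Big[w_h\sqrt{\bar Q_hD_h}\Big].\tag{7}$$

**Passing to one low-rank model.** The reference $\bar P$ need not have low rank, so we pass to $M^\circ=M_n$. Put $\zeta_j=D(\mathbb P^{\pi_j,M^\circ},\mathbb P^{\pi_j,\bar P})$. Let $I$ be the set of $j<n$ with $\zeta_j\le\tau\varepsilon/(18H^2)$. By (4),
$$n\le|I|+1+126H^2/(\tau\varepsilon).\tag{8}$$
By Lemma C.1(a), each expectation in (7) is at most twice its value under $M^\circ$, plus $3\zeta_j$. Treating (6) in the same way, we get for $j\in I$
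$$\sum_h\mathbb E^{\pi_j,M^\circ}\Big[w_h\sqrt{\bar Q_hD_h}\Big]\ge\frac{\tau\varepsilon}{12H},\qquad\mathbb E^{\pi_j,M^\circ}[w_h^-\bar V_h]\le9\tau.$$

From now on, write $w_{j,h}$ for the weights of index $j$. For $y=(h,x)$, put $D_j(y)=D_{j,h}(x)$ and
$$o_j(y)=\mathbb E^{\pi_j,M^\circ}[w_{j,h}\mathbf 1\{x_h=x\}],\qquad t_j(y)=\mathbb E^{\pi_j,M^\circ}[w_{j,h}\bar Q_h\mathbf 1\{x_h=x\}].$$
By Cauchy–Schwarz, for $j\in I$,
$$\frac{\tau\varepsilon}{12H}\le\sum_y\sqrt{t_j(y)o_j(y)D_j(y)}.\tag{9}$$

For $h\ge2$, apply Lemma B.1 to $M^\circ_{h-1}$ and $\bar V_h$, obtaining $\nu_h$. The trajectory up to $r_{h-1}$ determines $w_{j,h}^-$ and $c_h$. Given that part of the trajectory, $s_h$ has law $M^\circ_{h-1}(\cdot|x_{h-1})$. Thus, for $j\in I$,
$$t_j(h,s,a)\le\mathbb E^{\pi_j,M^\circ}\big[w_{j,h}^-M^\circ_{h-1}(s|x_{h-1})\bar V_h(s,c_h)\big]\le10C\tau\,\nu_h(s).$$
The final bound also holds for $h=1$, with $\nu_1$ the point mass at $s_1$. So the probability distribution $\nu(h,s,a)=\nu_h(s)/(HA)$ satisfies
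$$t_j\le10C\tau HA\,\nu\qquad(j\in I).\tag{10}$$
We restrict all sums over $y$ to the support of $\nu$.

**Errors on earlier policies.** Partition $[0,2]$ into $\ell=O(\log2H)$ pieces: the interval $[0,1/H]$ and the intervals $(2^l/H,2^{l+1}/H]$ for $l\ge0$. Write $i\sim_yj$ if $D_i(y)$ and $D_j(y)$ lie in the same piece. In that case $D_j(y)\le2D_i(y)+1/H$. Define
$$\mu_j(y)=\nu(y)+\sum_{i\in I,\ i\le j,\ i\sim_yj}o_i(y),$$
$$Y_{ij}=\sum_hw_{i,h}\min\{D_{j,h}(x_h),\,2D_{i,h}(x_h)+1/H\}.$$
By (6), $0\le Y_{ij}\le5$ on every trajectory. This lets us change measure without losing a factor $H$. For $i<j$, Lemma C.1(a) gives
$$\mathbb E^{\pi_i,M^\circ}Y_{ij}\le2\mathcal D^{\pi_i}(M_j,\bar P)+10D(\mathbb P^{\pi_i,M^\circ},\mathbb P^{\pi_i,M_j}).$$
By (4) and the triangle inequality for $\sqrt D$, the right side sums over $i<j$ to at most $2+10\cdot28$. Hence
$$\sum_y\mu_j(y)D_j(y)\le2+\sum_{i\le j}\mathbb E^{\pi_i,M^\circ}Y_{ij}\le2+282+5=289.\tag{11}$$

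**The potential.** By (9), (11) and Cauchy–Schwarz, every $j\in I$ satisfies
$$\Big(\frac{\tau\varepsilon}{12H}\Big)^2\le289\sum_y\frac{t_j(y)o_j(y)}{\mu_j(y)}.$$
Fix $y$ and one piece of the partition. Over the indices in that piece, the ratios $o_j(y)/\mu_j(y)$ sum to at most $\log(1+\sum_{j\in I}o_j(y)/\nu(y))$, because $1-u\le\log(1/u)$. Now sum over $j\in I$. Using (10), Jensen's inequality and $\sum_{j,y}o_j(y)\le nH$, we obtain
$$|I|\Big(\frac{\tau\varepsilon}{12H}\Big)^2\le2890\,C\tau HA\,\ell\log(1+nH).$$
Together with (8), this gives $n=\tilde O(H^3dA/(\tau\varepsilon^2))$. So the greedy procedure stops within that many steps, and the final list has the required property. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Hellinger distance).**

*(a) For $g$ with values in $[0,1]$, we have $|\sqrt{\mathbb E_pg}-\sqrt{\mathbb E_qg}|\le\sqrt{D(p,q)}$. Consequently,*
$$\mathbb E_pg-\mathbb E_qg\le2\sqrt{\mathbb E_pg\cdot D(p,q)},\qquad\mathbb E_pg\le2\mathbb E_qg+2D(p,q).$$

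*(b) $D(\mathbb P^{\pi,P},\mathbb P^{\pi,P'})\le7\,\mathcal D^\pi(P,P')$.*

*Proof.* Part (a) is the triangle inequality in $L^2$ for $\sqrt{pg}$ and $\sqrt{qg}$.

Part (b) is the subadditivity inequality of Foster et al. (2024). It states that the squared Hellinger distance between two joint laws is at most 7 times the expected sum, under the first law, of the squared Hellinger distances between their successive conditional laws. Here the conditional laws of actions and rewards coincide. ∎

**Lemma C.2 (Stability of CVaR).** *Let $p,q$ be laws of a return in $[0,H]$, and let $\gamma\le1$. If $D(p,q)\le\tau\gamma^2$, their CVaRs differ by at most $3H\gamma$. The same conclusion holds with probability $1-\delta'$ if $q$ is the empirical law of $O(\log(2/(\tau\gamma\delta'))/(\tau\gamma^2))$ draws from $p$.*

*Proof.* Put $g_c=(c-R)^+/H$. In both cases,
$$|\sqrt{\mathbb E_pg_c}-\sqrt{\mathbb E_qg_c}|\le\gamma\sqrt\tau\qquad\text{for all }c\in[0,H].$$
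In the first case this is Lemma C.1(a). In the second, Bernstein's inequality with $\operatorname{Var}g_c\le\mathbb Eg_c$ gives the bound $\gamma\sqrt\tau/2$ on a grid of mesh $H\tau\gamma^2/16$. Moving $c$ to the grid changes each square root by at most $\gamma\sqrt\tau/4$.

Since CVaR is nonnegative, a maximizing budget $c$ for $p$ has $\mathbb E_pg_c\le\tau$. This observation is also used by Chen (2026). Hence $\mathbb E_qg_c\le\mathbb E_pg_c+3\tau\gamma$. Multiply by $H/\tau$, and then exchange $p$ and $q$. ∎

**Lemma C.3 (Likelihood).** *Let $(x_k,s'_k)$ be an adapted sequence with $s'_k\sim P(\cdot|x_k)$ given $x_k$ and the past. Let each kernel $P^{(k)}$ be determined before round $k$. With probability at least $1-e^{-\iota}$, for all $t$,*
$$\sum_{k\le t}\mathbb E_{k-1}D\big(P(\cdot|x_k),P^{(k)}(\cdot|x_k)\big)\le\sum_{k\le t}\log\frac{P(s'_k|x_k)}{P^{(k)}(s'_k|x_k)}+2\iota.$$

*Proof.* Let $b_k$ be the $k$-th term on the left. Then
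$$\mathbb E_{k-1}\sqrt{P^{(k)}(s'_k|x_k)/P(s'_k|x_k)}=1-b_k/2\le e^{-b_k/2}.$$
Apply Ville's inequality to the resulting product supermartingale. ∎

**Lemma C.4 (Potentials).**

*(a) Start from $\Lambda=\eta^2I$ in dimension $d$, with $\eta\le1$. Repeatedly add $zz^\top$ for some $z$ with $\|z\|\le1<\|z\|_{\Lambda^{-1}}$. This can be done only $O(d\log(2d/\eta))$ times.*

*(b) Let $\|z_k\|\le1$, $\|\theta_k\|\le\sqrt d$ and $\langle z_i,\theta_k\rangle\in[0,1]$ for $i,k\le K$. Suppose $\sum_{i<k}\langle z_i,\theta_k\rangle\le B$ for all $k$, where $B\ge1$. Then $\sum_k\langle z_k,\theta_k\rangle=O(dB\log^2(2dK))$.*

*Proof.* (a) Each addition at least doubles the determinant. After $m$ additions we therefore have $2^m\le(1+m/\eta^2)^d$.

(b) This is the $\ell_1$ eluder argument of Liu et al. (2022). Fix $t\in[1/K,1]$. Place the indices with $\langle z_k,\theta_k\rangle>t$, in order, into $\lceil2B/t\rceil$ bins. When $k$ arrives, some bin has $\sum_{i\in\mathrm{bin}}\langle z_i,\theta_k\rangle\le t/2$, and we put $k$ there.

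Before the insertion, let $\Lambda=\frac{t^2}{4d}I+\sum_{i\in\mathrm{bin}}z_iz_i^\top$. Then $\|\theta_k\|_\Lambda<t$, so $\|z_k\|_{\Lambda^{-1}}>1$. By (a), each bin holds $O(d\log(2dK))$ indices. Hence $O(dB\log(2dK)/t)$ indices have $\langle z_k,\theta_k\rangle>t$. Integrate this count over $t\in[1/K,1]$. The range $t<1/K$ contributes at most 1. ∎
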